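\documentclass[12pt,a4paper,oneside]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}[section]
\newcommand{\bad}{\operatorname{bad}}

\title{\bf\Large The Inverse Fractional Knapsack Problem: Hardness, an Approximation Scheme, and a Linear-Time Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

The inverse fractional knapsack problem asks for a cheapest integer change of profits and costs that makes a given $0$-$1$ vector optimal. We determine its approximability under the $l_1$-norm, and under the $l_q$-norm for every fixed positive integer $q$. The problem is $NP$-hard even with unit weights and no bounds on the changes, whether we may modify the profits, the costs, or both. On the other hand, it has a fully polynomial-time approximation scheme for arbitrary weights and bounds. Under the $l_\infty$-norm we solve it exactly in linear time, where the previous bound was quadratic.

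\section{Introduction}

The fractional knapsack problem is the linear relaxation of the $0$-$1$ knapsack problem. Its optimal solutions are described by a single threshold on the ratios of profit to cost, and Balas and Zemel \cite{BZ} showed how to find one in $O(n)$ time, where $n$ is the number of items.

In an inverse problem a solution is given, and the data have to be changed as little as possible to make it optimal. The subject goes back to the work of Burton and Toint \cite{BT} on shortest paths; see Heuberger \cite{Heu} for a survey. Ahuja and Orlin \cite{AO} proved that the inverse of a linear program under the $l_1$- or $l_\infty$-norm is again a linear program, if real changes of the objective are allowed. Roland, Figueira and De Smet \cite{RFS} studied the inverse $0$-$1$ knapsack problem. More recently, Ley and Merkert \cite{LM} examined the effect of requiring integer changes of the objective in several inverse problems, among them general linear programs.

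The closest work to ours is that of Nguyen and Quoc \cite{NQ}, who introduced the inverse fractional knapsack problem with integer changes of both profits and costs. They state that the weighted and bounded problem under the $l_1$-norm is $NP$-hard, and that its fixed-cost case and the $l_\infty$-problem are solvable in $O(n^2)$ time. They leave approximation and other objective functions open, and we know of no later progress on these questions. We prove the following, for every fixed integer $q\ge1$.
\begin{itemize}
\item The problem under the $l_q$-norm is $NP$-hard without weights and without bounds. It remains so if the costs are fixed, or if the profits are fixed (Theorem \ref{thm:hard}).
\item The general problem under the $l_q$-norm has a fully polynomial-time approximation scheme (FPTAS), and hence a pseudo-polynomial exact algorithm (Theorem \ref{thm:fptas}).
\item The problem under the $l_\infty$-norm is solvable in $O(n)$ time (Theorem \ref{thm:linf}).
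\end{itemize}
The first result conflicts with the fixed-cost algorithm of \cite{NQ} unless $P=NP$. That algorithm can in fact miss the optimum, and the reduction and the $l_\infty$-algorithm of \cite{NQ} have gaps as well; see Examples \ref{ex:partition}, \ref{ex:fixed} and \ref{ex:linf}. We take only the model and the optimality criterion from that paper.

Section \ref{sec:def} fixes the notation. Section \ref{sec:lq} contains the hardness result and the approximation scheme, and Section \ref{sec:linf} contains the linear-time algorithm.

\section{Problem definition}\label{sec:def}

Given positive integer profits $p_i$, positive integer costs $c_i$ and an integer budget $b\ge0$, the fractional knapsack problem is
\begin{equation}\label{eq:fkp}
\max\Big\{\sum_{i=1}^n p_ix_i \;:\; \sum_{i=1}^n c_ix_i\le b,\ \ 0\le x_i\le 1 \text{ for all } i\Big\}.
\end{equation}
In the inverse problem (IFKP) we are also given $x^*\in\{0,1\}^n$ and nonnegative integer bounds $\bar u_i,\bar v_i,\bar\lambda_i,\bar\mu_i$. We require $\bar v_i<p_i$ and $\bar\mu_i<c_i$, so that the data stay positive. A \emph{modification} is a pair of integer vectors $(\tilde p,\tilde c)$ with
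\[
p_i-\bar v_i\le\tilde p_i\le p_i+\bar u_i,\qquad c_i-\bar\mu_i\le\tilde c_i\le c_i+\bar\lambda_i\qquad(i=1,\dots,n).
\]
It is \emph{feasible} if $x^*$ is an optimal solution of \eqref{eq:fkp} for the data $(\tilde p,\tilde c,b)$. We look for a feasible modification of least \emph{penalty}. Under the $l_q$-norm the penalty is
\[
C_q=\sum_{i=1}^n\big(w_i|\tilde p_i-p_i|^q+w'_i|\tilde c_i-c_i|^q\big),
\]
with nonnegative integer weights $w_i,w'_i$. An approximation factor for $C_q$ also holds for its $q$-th root. Under the $l_\infty$-norm the penalty is, as in \cite{NQ},
\[
C_\infty=\max_{1\le i\le n}\max\{|\tilde p_i-p_i|,|\tilde c_i-c_i|\}.
\]

Let $I^1=\{i:x^*_i=1\}$ and $I^0=\{i:x^*_i=0\}$. We may assume that both sets are nonempty. Indeed, if $I^1=\emptyset$, then $x^*$ is optimal exactly when $b=0$. If $I^0=\emptyset$, then either $\sum_ic_i\le b$ and nothing has to be changed, or some optimal modification just lowers the costs until their sum is $b$. In the latter case we can add to $I^0$ an unmodifiable item of profit $1$ and cost $\max_ic_i$.

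\begin{proposition}[Optimality criterion, cf.\ \cite{NQ}]\label{prop:crit}
A modification is feasible iff
\begin{itemize}
\item[\rm(i)] $\sum_{i\in I^1}\tilde c_i=b$, and
\item[\rm(ii)] there is a threshold $t>0$ with $\tilde p_i\ge t\tilde c_i$ for all $i\in I^1$ and $\tilde p_j\le t\tilde c_j$ for all $j\in I^0$.
\end{itemize}
\end{proposition}
\noindent\textbf{Proof.}
These are the complementary slackness conditions, with $t$ the multiplier of the budget constraint. The multiplier is positive because $I^0$ contains an item of positive profit. Hence the budget constraint must be tight. \hfill$\square$

\medskip
Running times count comparisons and arithmetic operations, including rounding to an integer. In Section \ref{sec:linf} the integer part of a square root also counts as one operation. It is used to solve quadratic inequalities in one variable, which the $O(n^2)$ bound of \cite{NQ} likewise treats as a constant-time step.

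\section{The problem under $l_q$-norm}\label{sec:lq}

Throughout this section $q\ge1$ is a fixed integer. We begin with hardness. The reduction encodes a set of vertices in the divisors of one number, in the spirit of the hardness proof of Lagarias \cite{Lag} for simultaneous Diophantine approximation.

\begin{theorem}\label{thm:hard}
(IFKP) under the $l_q$-norm is $NP$-hard in each of the following cases: {\rm(a)} only the profits may be modified; {\rm(b)} profits and costs may be modified; {\rm(c)} only the costs may be modified. This holds even if all weights equal $1$, $\sum_{i\in I^1}c_i=b$, and every modifiable parameter may take any positive integer value.
\end{theorem}
\noindent\textbf{Proof.}
We reduce from the $NP$-complete Clique problem \cite{GJ}. Take a graph with vertices $1,\dots,\nu$ and $m$ edges, and an integer $k$ with $2\le k\le\nu$ and $d:=m-\binom k2\ge0$. Put
\[
N=\nu!\,(\nu+1)^\nu,\qquad \pi_r=1+rN\quad(1\le r\le \nu),\qquad \Pi=\prod_{r=1}^\nu\pi_r,\qquad Y=N^{k+1}.
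\]
As in G\"odel's coding of sequences, the $\pi_r$ are pairwise coprime: a common prime factor of $\pi_r$ and $\pi_{r'}$ would divide $(r-r')N$, hence $N$, hence $1$. A product of $k$ of the $\pi_r$ is at most $((\nu+1)N)^k\le Y$, whereas a product of $k+1$ of them exceeds $Y$.

For an edge $e=\{r,r'\}$ let $\pi_e=\pi_r\pi_{r'}$ and $a_e=\Pi/\pi_e$. For a real number $y$ let $\bad(y)$ be the number of edges with $y/\pi_e\notin\mathbb Z$. If the graph has a $k$-clique, the product $y$ of the corresponding $\pi_r$ satisfies $2\le y\le Y$ and $\bad(y)\le d$. Conversely, let $\bad(y)\le d$. Then $y$ is an integer, because $d<m$. If also $1\le y\le Y$, then at most $k$ of the $\pi_r$ divide $y$. Their vertices span at least $\binom k2$ edges, so they form a $k$-clique.

Next put
\[
H=2^{q+2}mY^2,\qquad T=H+1,\qquad C=2mH^q+(d+1)qH^{q-1},\qquad R=2C.
\]
All these numbers have polynomial length. Let $\ell(z)=H^q+qH^{q-1}(z-H)$, an increasing affine function. Then
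\begin{equation}\label{eq:tangent}
|z|^q\ge\ell(z)\ \text{ for all } z,\qquad |z|^q\le\ell(z)+\frac{H^{q-1}}{4m}\ \text{ if } |z-H|\le Y.
\end{equation}
The first inequality is convexity. The second holds because the terms of order at least two in the expansion of $(H+(z-H))^q$ sum to at most $2^qY^2H^{q-2}$. Finally, the numbers $z^+_e=H+\lceil y/\pi_e\rceil$ and $z^-_e=H-\lfloor y/\pi_e\rfloor$ satisfy
\begin{equation}\label{eq:count}
\sum_e\big(\ell(z_e^+)+\ell(z_e^-)\big)=2mH^q+\bad(y)\,qH^{q-1}.
\end{equation}

\textbf{Case (a):} We use two items $A_e,B_e$ for each edge $e$ and two further items $A_0,B_0$, as in the table. The budget is the total cost of the items in $I^1$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|}
\hline
item & $A_e$ & $B_e$ & $A_0$ & $B_0$\\ \hline
profit & $Ta_e-H$ & $Ta_e+H$ & $R(T\Pi+Y)$ & $R(T\Pi+1)$\\ \hline
cost & $a_e$ & $a_e$ & $R\Pi$ & $R\Pi$\\ \hline
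$x^*$ & $1$ & $0$ & $1$ & $0$\\ \hline
\end{tabular}
\end{center}
Write the threshold as $t=T+y/\Pi$ with $y$ real. In terms of signed changes, condition (ii) says that the profits of $A_e$ and $A_0$ go up by at least $z_e^+$ and $R(y-Y)$, and those of $B_e$ and $B_0$ go down by at least $z_e^-$ and $R(1-y)$. We claim that a feasible modification of penalty less than $C$ exists iff there is a $k$-clique.

Given a clique, take its number $y$. Raise the profit of each $A_e$ by $z_e^+$ and lower that of each $B_e$ by $z_e^-$. This is feasible, and by \eqref{eq:tangent} and \eqref{eq:count} the penalty is at most $2mH^q+dqH^{q-1}+H^{q-1}/2<C$. Conversely, by \eqref{eq:tangent} the penalty of a feasible modification with threshold $T+y/\Pi$ is at least \eqref{eq:count}. If it is less than $C$, then $\bad(y)\le d$, so $y$ is an integer. Moreover $1\le y\le Y$, since otherwise the profit of $A_0$ or $B_0$ changes by at least $R$. Thus there is a $k$-clique.

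\textbf{Case (b):} Let $P$ be the largest profit in the table. Multiply all its costs $c_i$, and the budget, by $Z=2C(P+C)$. Consider a feasible modification of penalty less than $C$, with new costs $Zc_i+\delta_i$. Then $|\delta_i|<C$ and $0<\tilde p_i<P+C$ for all $i$. For $i\in I^1$ and $j\in I^0$, condition (ii) gives
\[
Z(\tilde p_ic_j-\tilde p_jc_i)\ge\tilde p_j\delta_i-\tilde p_i\delta_j>-Z.
\]
By integrality $\tilde p_ic_j\ge\tilde p_jc_i$. So the modification stays feasible when all changes of costs are cancelled, and the equivalence of Case (a) carries over.

\textbf{Case (c):} In the table, exchange the rows of profits and costs and replace $x^*$ by $1-x^*$. Take two copies of each $A_e$, and $m$ copies of $B_0$, indexed by the edges. The budget is again the total cost of $I^1$, which now consists of the $B_e$ and the copies of $B_0$. With $1/t=T+y/\Pi$, condition (ii) puts on the costs the same four requirements that it put on the profits in Case (a).

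Given a clique, raise the cost of both copies of $A_e$ by $z_e^+$, lower that of $B_e$ by $z_e^-$, and raise that of the $e$-th copy of $B_0$ by $z_e^-$. Then (i) holds, and (ii) holds because $z_e^-\le R\le R(y-1)$. The penalty is twice that in Case (a), so it is less than $2C$. Conversely, in any feasible modification the signed increases on the $m$ copies of $B_0$ sum to at least $\sum_ez_e^-$, by (i). As $\ell$ is affine and increasing, these copies contribute at least $\sum_e\ell(z_e^-)$. The whole penalty is therefore at least twice \eqref{eq:count}. If it is less than $2C=R$, we obtain a clique as in Case (a).

In all three cases a bound of $2C$ on the permitted increases does not affect the argument, so the instances can also be written with finite bounds. \hfill$\square$

\medskip
The next two examples explain how Theorem \ref{thm:hard} relates to Theorems 3.1 and 3.2 of \cite{NQ}.

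\begin{example}\label{ex:partition}\rm
The reduction in \cite{NQ} starts from a Partition instance with $\sum_ia_i=2B$. The items of $I^1$ have profits $4a_i$, costs $2a_i$, bounds $\bar u_i=4a_i$, $\bar\mu_i=a_i$, and weights $w_i=1$, $w_i'=3$. Their ratios have to reach $4$, with budget $3B$ and penalty at most $7B$. Choose any integers $0\le\mu_i\le a_i$ with sum $B$, lower $c_i$ by $\mu_i$, and raise $p_i$ by $4(a_i-\mu_i)$. This is feasible and has penalty $7B$. So that construction produces only yes-instances.
\end{example}

\begin{example}\label{ex:fixed}\rm
Let $q=1$, $p=(1,4)$, $c=(2,3)$, $b=2$, $x^*=(1,0)$ and $w=(3,2)$. Let $\bar u_1=2$ and $\bar v_2=3$, and let all other bounds be $0$. Raising $p_1$ by $u$ and lowering $p_2$ by $v$ has penalty $3u+2v$, and it is feasible iff $3u+2v\ge5$. The optimum is $5$, at the threshold $t=1$. The fixed-cost algorithm of \cite{NQ} tries only the original ratios as thresholds, and both $1/2$ and $4/3$ give penalty $6$.
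\end{example}

We now develop the approximation scheme. Let $M$ be an upper bound, of polynomial length, on $n$, on all input numbers, on $\sum_i(c_i+\bar\lambda_i)$, and on the penalty of every modification. Given a rational $0<\varepsilon\le1$, put
\[
L=\log_2(M/\varepsilon),\qquad D=\lceil\log_2n\rceil,\qquad \eta=1/\lceil 8(D+1)/\varepsilon\rceil .
\]
Then $1/\eta=O(L/\varepsilon)$ and
\begin{equation}\label{eq:eta}
(1+\eta)^2\le(1+4\eta)^{D+1}\le e^{\varepsilon/2}\le1+\varepsilon.
\end{equation}
Let $\gamma_0=0$ and $\gamma_{k+1}=\lfloor(1+\eta)\gamma_k\rfloor+1$. The integers in $[\gamma_k,\gamma_{k+1})$ form a \emph{class}. Every member of a class is at most $1+\eta$ times any other member, and $O(L/\eta)$ classes meet $[0,M]$.

The items of $I^0$ do not occur in condition (i). We use them to select a short list of thresholds.

\begin{proposition}\label{prop:thresholds}
In $O(nL^3/\eta^2)$ time we can compute a set $\mathcal T$ of $O(L/\eta)$ positive rationals, and for each $t\in\mathcal T$ a modification of the items in $I^0$ with all ratios at most $t$, whose penalty we denote by $B(t)$, such that the following holds. For every modification of $I^0$, with largest ratio $t^*$ and penalty $C^0$, some $t\in\mathcal T$ satisfies $t\le t^*$ and $B(t)\le(1+\eta)^2C^0$.
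\end{proposition}
\noindent\textbf{Proof.}
For each $j\in I^0$ and each class, keep the largest $v\in\{0,\dots,\bar v_j\}$ with $w_jv^q$ in that class, and the largest $\lambda\in\{0,\dots,\bar\lambda_j\}$ with $w_j'\lambda^q$ in that class, when they exist. They are found by binary search. An \emph{option} for $j$ is any pair $(v,\lambda)$ of kept numbers. It has ratio $(p_j-v)/(c_j+\lambda)$ and penalty $w_jv^q+w'_j\lambda^q$.

For $t>0$, let $B(t)$ be the sum over $j\in I^0$ of the least penalty of an option for $j$ with ratio at most $t$, where $\min\emptyset=\infty$. We compute this nonincreasing function by sorting all $O(nL^2/\eta^2)$ options by ratio and scanning them. For each class that contains a value of $B$, put the smallest $t$ with $B(t)$ in that class into $\mathcal T$, and record the options used.

Given a modification of $I^0$, cancel all increases of profits and all decreases of costs. Then round each remaining change up to the kept number of its class. No ratio increases, so $B(t^*)\le(1+\eta)C^0$. The member of $\mathcal T$ chosen for the class of $B(t^*)$ is as required. \hfill$\square$

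\medskip
Fix $t\in\mathcal T$. For $i\in I^1$, the new costs compatible with $t$ form the set
\[
J_i=\big\{y\in\mathbb Z:\ c_i-\bar\mu_i\le y\le\min\{c_i+\bar\lambda_i,\ (p_i+\bar u_i)/t\}\big\}.
\]
We discard $t$ if some $J_i$ is empty. For a new cost $y\in J_i$ the best new profit is $\max\{p_i,\lceil ty\rceil\}$. The penalty of item $i$ is then the sum of
\[
\psi_i(y)=w_i'|y-c_i|^q\qquad\text{and}\qquad\phi_i(y)=w_i\big(\max\{0,\lceil ty\rceil-p_i\}\big)^q.
\]
For $S\subseteq I^1$, an \emph{$S$-vector} is an element $y$ of $\prod_{i\in S}J_i$. Its penalty is $f(y)=\sum_{i\in S}(\psi_i(y_i)+\phi_i(y_i))$. For $Y\in\mathbb Z$ define
\[
G_S(Y)=\min\Big\{f(y):\ y\text{ is an $S$-vector and }\sum_{i\in S}y_i=Y\Big\}.
\]

We have to approximate $G_{I^1}(b)$ while meeting the budget exactly. Monotone value functions are commonly approximated by step functions with few pieces, as in Halman et al.\ \cite{Hal}, and such functions can be merged along a binary tree, as in Chan \cite{Chan}. We follow this outline. The difficulty is that $G_S$ is neither monotone nor convex. As a substitute we show that the sum of a vector can be lowered cheaply, as soon as we know one cheap vector of much smaller sum.

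\begin{proposition}\label{prop:repair}
Let $z$ and $y$ be $S$-vectors with sums $Y_0<Y'$, respectively, and let $Y\in[Y_0,Y']$ be an integer. In $O(|S|L)$ time we can find an $S$-vector with sum $Y$ and penalty at most
\[
f(y)+\frac{Y'-Y}{Y'-Y_0}\,f(z).
\]
\end{proposition}
\noindent\textbf{Proof.}
Let $Q=\{i:y_i>z_i\}$. For $i\in Q$ put $d_i=y_i-z_i$ and $\rho_i=\psi_i(z_i)/d_i$. Then $\sum_{i\in Q}d_i\ge Y'-Y_0$. Choose integers $\delta_i\in[0,d_i]$ with sum $Y'-Y$ greedily, in order of increasing $\rho_i$. This choice minimizes $\sum\rho_i\delta_i$ even among real vectors. Comparing it with the vector $(\theta d_i)$, where $\theta=(Y'-Y)/\sum_{i\in Q}d_i$, we get
\[
\sum_{i\in Q}\rho_i\delta_i\le\theta\sum_{i\in Q}\psi_i(z_i)\le\frac{Y'-Y}{Y'-Y_0}\,f(z).
\]
Replace $y_i$ by $y_i-\delta_i$ for $i\in Q$. The new entry lies between $z_i$ and $y_i$, hence in $J_i$. Since $\psi_i$ is convex and nonnegative, $\psi_i(y_i-\delta_i)\le\psi_i(y_i)+\rho_i\delta_i$. Since $\phi_i$ is nondecreasing, $\phi_i(y_i-\delta_i)\le\phi_i(y_i)$. Summing gives the bound. \hfill$\square$

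\medskip
Roughly speaking, Proposition \ref{prop:repair} says that $G_S$ becomes nondecreasing once a multiple of $\log(Y-Y_0)$ is added to it. This lets us compress any upper bound on $G_S$. A \emph{step function} is a map $\mathbb Z\to\mathbb Z_{\ge0}\cup\{\infty\}$, stored as a sorted list of the intervals, or \emph{pieces}, on which it is constant. A \emph{witness} for a finite value $h(Y)$ of a step function is an $S$-vector with sum $Y$ and penalty at most $h(Y)$.

\begin{proposition}\label{prop:compress}
Let $h\ge G_S$ be a step function with $r$ pieces whose finite values are at most $2M$. In $O(rL+L^3/\eta)$ time we can compute a step function $g$ with $O(L^2/\eta)$ pieces such that
\[
G_S\le g\le(1+4\eta)h,
\]
together with $O(L^2/\eta)$ integers, called anchors, at which $h$ is finite. Given witnesses for $h$ at the anchors, a witness for any finite value of $g$ can be found in $O(|S|L)$ time.
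\end{proposition}
\noindent\textbf{Proof.}
Let $\Lambda$ be the function on $[1,\infty)$ with $\Lambda(2^e)=e$ for $e=0,1,\dots$ that is linear between consecutive powers of two. Its slope at $x$ is at least $1/x$, so
\begin{equation}\label{eq:log}
\Lambda(x')-\Lambda(x)\ge(x'-x)/x'\qquad(1\le x\le x').
\end{equation}
Consider each $V\in\{\frac12,1,2,4,\dots\}$ with $V<4M$ for which $W=\{Y:h(Y)\le V\}$ is nonempty. Note that $W\subseteq[0,M]$. Let $Y_0=\min W$ and $Y_1=\max W$. Set $g_V(Y_0)=h(Y_0)$, and set $g_V=\infty$ outside $[Y_0,Y_1]$. For $Y_0<Y\le Y_1$ define
\begin{align*}
\beta(Y)&=\lfloor\Lambda(Y-Y_0)/\eta\rfloor,\\
k(Y)&=\min\big\{\lceil h(Y')/(\eta V)\rceil+\beta(Y'):\ Y'\in W,\ Y'\ge Y\big\},\\
g_V(Y)&=\big\lfloor\eta V\big(k(Y)-\beta(Y)+1\big)\big\rfloor.
\end{align*}
Both $\beta$ and $k$ are nondecreasing and take integer values in $[0,(L+1)/\eta]$. Hence $g_V$ has $O(L/\eta)$ pieces. One scan from right to left through the pieces of $h$ and $\beta$ computes it in $O(r+L/\eta)$ time. Let $g$ be the pointwise minimum of the $O(L)$ functions $g_V$. The bounds on its size and on the running time follow.

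For $Y\in W$ we have $g_V(Y)\le\lfloor h(Y)+2\eta V\rfloor$; for $Y>Y_0$ take $Y'=Y$. If $h(Y)=0$, the choice $V=\frac12$ gives $g(Y)=0$. If $1\le h(Y)<\infty$, choose $V$ with $h(Y)\le V<2h(Y)$. In both cases $g(Y)\le(1+4\eta)h(Y)$.

The anchors for $V$ are $Y_0$ and the right ends of the maximal intervals on which $k$ is constant. Let $Y_0<Y\le Y_1$, and let $Y'$ be the right end of the interval containing $Y$. Either $Y'=Y_1$ or $k(Y'+1)>k(Y')$. So $Y'\in W$, and $Y'$ attains the minimum defining $k(Y')=k(Y)$. Apply Proposition \ref{prop:repair} to witnesses for $h(Y_0)$ and $h(Y')$, which exist because $h\ge G_S$. By \eqref{eq:log}, the resulting vector has sum $Y$ and penalty at most
\begin{align*}
h(Y')+V\,\frac{Y'-Y}{Y'-Y_0}&\le h(Y')+\eta V\big(\beta(Y')-\beta(Y)+1\big)\\
&\le\eta V\big(k(Y)-\beta(Y)+1\big).
\end{align*}
Its penalty is an integer, so it is a witness for $g_V(Y)$. The witness for $h(Y_0)$ serves for $g_V(Y_0)$. This proves $g\ge G_S$. Storing with each piece of $g$ the anchors that it uses gives the last assertion. \hfill$\square$

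\begin{proposition}\label{prop:tree}
For fixed $t$, in $O(nL^5/\eta^2)$ time we can find an $I^1$-vector with sum $b$ and penalty at most $(1+\varepsilon)G_{I^1}(b)$, or decide that $G_{I^1}(b)=\infty$.
\end{proposition}
\noindent\textbf{Proof.}
Take a binary tree of height at most $D$ whose leaves are the items of $I^1$, and identify each node with its set $S$ of leaves. For a node of height $d$ we compute a step function $g_S$ with at most $r=O(L^2/\eta)$ pieces such that
\[
G_S\le g_S\le(1+4\eta)^{d+1}G_S
\]
and such that a witness for any finite value can be produced in $O(|S|L)$ time.

At a leaf $i$, round each of $\psi_i(y)$ and $\phi_i(y)$ up to the largest member of its class, and add the results for $y\in J_i$. The function $\phi_i$ is monotone, and $\psi_i$ is monotone on either side of $c_i$. So there are $O(L/\eta)$ pieces, each found by binary search. Witnesses are trivial.

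At a node $S$ with children $S'$ and $S''$, let
\[
h(Y)=\min\{g_{S'}(Y')+g_{S''}(Y''):\ Y'+Y''=Y\}.
\]
The same formula expresses $G_S$ through $G_{S'}$ and $G_{S''}$. Hence $G_S\le h\le(1+4\eta)^dG_S$, and by \eqref{eq:eta} the finite values of $h$ are at most $2M$. Each pair of finite pieces contributes a constant on the sum of two integer intervals, which is again an integer interval. Thus $h$ is the lower envelope of $O(r^2)$ horizontal segments, and a sweep computes it in $O(r^2L)$ time. Obtain $g_S$ from $h$ by Proposition \ref{prop:compress}. For each anchor $Y$, the pair of pieces that attains $h(Y)$ gives a splitting $Y=Y'+Y''$. We store the concatenation of the children's witnesses for $Y'$ and $Y''$.

A node takes $O(r^2L+r|S|L)$ time, and the sizes $|S|$ sum to $O(nL)$. The total is $O(nr^2L)$. At the root we return a witness for $g_{I^1}(b)$ if this value is finite, and \eqref{eq:eta} bounds its penalty. \hfill$\square$

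\medskip
Combining the two parts gives our main result.

\begin{theorem}\label{thm:fptas}
(IFKP) under the $l_q$-norm, with variable profits and costs and with arbitrary weights and bounds, has an FPTAS. In
\[
O\big(n\,\varepsilon^{-3}\log^9(M/\varepsilon)\big)
\]
time it finds a feasible modification whose penalty is at most $1+\varepsilon$ times the optimum, or decides that no feasible modification exists.
\end{theorem}
\noindent\textbf{Proof.}
For each $t\in\mathcal T$ that is not discarded, run the algorithm of Proposition \ref{prop:tree}. If it returns a vector $y$, set $\tilde c_i=y_i$ and $\tilde p_i=\max\{p_i,\lceil ty_i\rceil\}$ on $I^1$, and modify $I^0$ as in Proposition \ref{prop:thresholds}. This candidate is feasible by Proposition \ref{prop:crit}. Output the best candidate, or report infeasibility if there is none. The time is $O(nL^6/\eta^3)=O(nL^9/\varepsilon^3)$, and all numerators and denominators have $O(L)$ bits.

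Suppose that an optimal modification $(\hat p,\hat c)$ exists. Let $C^0$ and $C^1$ be its penalties on $I^0$ and $I^1$, and let $t^*$ be its largest ratio on $I^0$. Take $t\le t^*$ from Proposition \ref{prop:thresholds}. For $i\in I^1$ we have $t\hat c_i\le t^*\hat c_i\le\hat p_i$. So $(\hat c_i)_{i\in I^1}$ is an $I^1$-vector for $t$, with sum $b$ and penalty at most $C^1$. The candidate for $t$ therefore exists, and its penalty is at most $(1+\eta)^2C^0+(1+\varepsilon)C^1\le(1+\varepsilon)(C^0+C^1)$. \hfill$\square$

\medskip
Penalties are integers not exceeding $M$, and $M$ can be chosen polynomial in $n$ and the largest input number. Thus $\varepsilon=1/(2M)$ yields an optimal modification in pseudo-polynomial time. Unless $P=NP$, Theorem \ref{thm:hard} can therefore be strengthened neither to strong $NP$-hardness nor to hardness of approximation within a constant factor greater than $1$.

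\section{The problem under $l_\infty$-norm}\label{sec:linf}

We now minimize $C_\infty$. The algorithm of \cite{NQ} leaves the costs in $I^1$ unchanged when they already sum to $b$. This can lose all feasible modifications.

\begin{example}\label{ex:linf}\rm
Let $p=(1,2,1)$, $c=(2,1,1)$, $b=3$ and $x^*=(1,1,0)$. Let $\bar\mu_1=\bar\lambda_2=1$, and let all other bounds be $0$. The only feasible modification has $\tilde c=(1,2,1)$.
\end{example}

For real $K\ge0$ put
\begin{align*}
p_i^+(K)&=p_i+\min\{K,\bar u_i\}, & p_i^-(K)&=p_i-\min\{K,\bar v_i\},\\
c_i^+(K)&=c_i+\min\{K,\bar\lambda_i\}, & c_i^-(K)&=c_i-\min\{K,\bar\mu_i\}.
\end{align*}
For $j\in I^0$ and $i\in I^1$ define the continuous nondecreasing functions
\[
\sigma_j(K)=\frac{c_j^+(K)}{p_j^-(K)},\qquad\sigma(K)=\min_{j\in I^0}\sigma_j(K),
\]
\[
g_i(K)=\min\{c_i^+(K),\ \sigma(K)p_i^+(K)\}.
\]

\begin{proposition}\label{prop:test}
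Let $K\ge0$ be an integer. A feasible modification with $C_\infty\le K$ exists iff
\begin{itemize}
\item[\rm(A)] $\sum_{i\in I^1}c_i^-(K)\le b$,
\item[\rm(B)] $c_i^-(K)\le\sigma(K)p_i^+(K)$ for all $i\in I^1$, and
\item[\rm(C)] $\sum_{i\in I^1}\lfloor g_i(K)\rfloor\ge b$.
\end{itemize}
In that case one can be found in $O(n)$ time.
\end{proposition}
\noindent\textbf{Proof.}
By Proposition \ref{prop:crit}, we lose nothing by setting $\tilde p_i=p_i^+(K)$ on $I^1$, and $\tilde p_j=p_j^-(K)$, $\tilde c_j=c_j^+(K)$ on $I^0$. Condition (ii) then reads $\tilde c_i\le\sigma(K)p_i^+(K)$ for $i\in I^1$. It remains to choose integers $\tilde c_i\in[c_i^-(K),\lfloor g_i(K)\rfloor]$ with sum $b$. These intervals are nonempty iff (B) holds. The sum $b$ is then attainable iff (A) and (C) hold, and a greedy choice attains it. \hfill$\square$

\medskip
Each of the three conditions stays true when $K$ grows, and nothing changes beyond the largest bound $\bar K$ of the instance. So we have to find the first integer in $[0,\bar K]$ at which each condition holds. One search procedure will serve for all three.

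A \emph{form} is a polynomial $a_0+a_1K+a_2s+a_3Ks$ with integer coefficients. It is \emph{monotone} if $a_1,a_2,a_3\ge0$. A \emph{term} is either the minimum of at most four monotone forms, or the $0$-$1$ indicator that such a minimum is nonnegative. For $K,s\ge0$, terms are upper semicontinuous and nondecreasing in both variables.

We use the prune-and-search method, and in particular the following result of Megiddo \cite{Meg}. \emph{For every fixed dimension $d$ there is a constant $\delta>0$ with this property. Given $r$ affine functions on $\mathbb R^d$, and an oracle that returns the sign of any affine function at an unknown point, the signs of at least $\delta r$ of the given functions at that point can be found with $O(1)$ oracle calls and $O(r)$ further operations.}

\begin{proposition}\label{prop:search}
Let $F$ be a sum of $O(n)$ terms and let $\tau$ be an integer. In $O(n)$ time we can find the least integer $K\in[0,\bar K]$ with $F(K,\sigma(K))\ge\tau$, or decide that there is none.
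\end{proposition}
\noindent\textbf{Proof.}
After testing both ends of the range, we maintain an interval $[\alpha,\omega]$ with integer ends such that the inequality fails at $\alpha$ and holds at $\omega$. We stop and return $\omega$ as soon as $\omega-\alpha=1$. Let $\kappa\in(\alpha,\omega]$ be the least real number at which the inequality holds; it exists by upper semicontinuity. We simplify the data by two rules.
\begin{itemize}
\item[(R1)] Delete $\sigma_j$ if another remaining $\sigma_{j'}$ satisfies $\sigma_{j'}\le\sigma_j$ on $[\alpha,\omega]$.
\item[(R2)] Replace a term by a monotone form that agrees with it at $(K,\sigma(K))$ for all $K\in[\alpha,\omega]$ close to $\kappa$. The forms obtained in this way are added up into one form.
\end{itemize}
Both rules leave $F(K,\sigma(K))$ nondecreasing on $[\alpha,\omega]$ and unchanged near $\kappa$. Hence they preserve $\kappa$. Let $m$ be the number of terms not yet replaced, and $m'$ the number of remaining functions $\sigma_j$.

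To \emph{cut} at a real number $x$ means to test those of $\lfloor x\rfloor-1$, $\lfloor x\rfloor$, $\lfloor x\rfloor+1$ that lie in the interval, and to shrink the interval accordingly. This takes $O(m+m')$ time. Unless we stop, we then have $\omega\le\lfloor x\rfloor-1$ or $\alpha\ge\lfloor x\rfloor+1$, so the interval lies strictly on one side of $x$. Given a list of numbers in the interval, a cut at the median of their integer parts excludes at least half of them; the median is found in linear time. We only need integer parts of roots of linear and quadratic polynomials, and each takes $O(1)$ operations.

The \emph{critical forms} of a minimum term are the nonzero differences of its forms, one for each pair. Those of an indicator term are its nonzero forms. Each term has at most six critical forms, and their signs determine which monotone form it equals: one of its own forms, or the constant $0$ or $1$.

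\textbf{Step 1: A single quotient.} Suppose that $\sigma$ is, on the whole interval, an arbitrary positive nondecreasing quotient of two affine functions. Along the curve $(K,\sigma(K))$, each critical form vanishes identically or has at most two zeros. Five median cuts leave at most $12m/32$ of these isolated zeros in the interval. If a term has none left, its critical forms have constant signs along the curve, so (R2) applies. Thus $m$ is at least halved in $O(m)$ time. When $m=0$, the number $\kappa$ is one of the at most two solutions of $F(K,\sigma(K))=\tau$. Cutting at them stops the search, because $\kappa$ cannot be excluded from the interval. So this case takes $O(m+1)$ time.

\textbf{Step 2: A sign routine.} Return to the general case, and let $A(K)+sB(K)$ be a nonzero form. We show that in $O(m+m')$ time we either stop, or find that its value at $(\kappa,\sigma(\kappa))$ is nonzero and determine the sign.

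Cut at the isolated zeros of the affine functions $A$ and $B$. If $B\equiv0$, the sign is now known. Otherwise $B$ has a constant nonzero sign, and we must compare $\sigma(\kappa)$ with $\varphi(\kappa)$, where $\varphi=-A/B$. On the interval, $\varphi$ has constant sign and is either constant or strictly monotone. Since $\sigma>0$, we may assume that $\varphi>0$.

Suppose first that $\varphi$ is nonincreasing. If $\sigma(\omega)<\varphi(\omega)$, then $\sigma(\kappa)<\varphi(\kappa)$. Otherwise cut at the least $x\in[\alpha,\omega]$ with $\sigma(x)\ge\varphi(x)$, which is the largest of the corresponding numbers for the individual $\sigma_j$. If the new interval lies to the left of $x$, then $\sigma(\kappa)<\varphi(\kappa)$. If it lies to the right and $\varphi$ is strictly decreasing, then $\sigma(\kappa)>\varphi(\kappa)$.

Two cases remain: $\varphi$ is strictly increasing, or $\varphi$ is constant and $\sigma\ge\varphi$ on the interval. Apply Step 1 to a copy of the current data, with $\varphi$ in place of $\sigma$, to find the least integer $k\in[\alpha,\omega]$ with $F(k,\varphi(k))\ge\tau$. Cut at $k$ if it exists. If it does not exist, or if the new interval lies to its left, then
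\[
F(\kappa,\varphi(\kappa))\le F(\omega,\varphi(\omega))<\tau\le F(\kappa,\sigma(\kappa)),
\]
so $\sigma(\kappa)>\varphi(\kappa)$. If the new interval lies to the right of $k$, then every $K\in[\alpha,\kappa)$ satisfies
\[
F(K,\sigma(K))<\tau\le F(k,\varphi(k))\le F(K,\varphi(k)),
\]
so $\sigma(K)<\varphi(k)$. This is impossible in the constant case. In the strictly increasing case, continuity gives $\sigma(\kappa)\le\varphi(k)<\varphi(\kappa)$.

\textbf{Step 3: Pruning.} Regard forms as affine functions on $\mathbb R^3$, evaluated at the unknown point $(\kappa,\sigma(\kappa),\kappa\sigma(\kappa))$. After clearing denominators, Step 2 serves as the oracle in Megiddo's result. A constant number of applications of that result leave the signs of at most $m/2$ of the at most $6m$ critical forms unknown. If a sign is deduced to be zero, running Step 2 on that form stops the search. Otherwise, for at least $m/2$ terms all critical forms have known nonzero signs. These signs persist near $\kappa$, so (R2) applies to those terms.

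Next, group the remaining $\sigma_j$ into pairs. Each $\sigma_j$ consists of at most three quotients of affine functions. A pair therefore has at most four breakpoints, and at most ten further isolated points of equality. After five median cuts, at least half of the pairs have none of these points in the interval, because $14/32<1/2$. Rule (R1) deletes one member of each such pair.

While $m'\ge2$, one round of Step 3 takes $O(m+m')$ time and reduces $m$ and $m'$ by constant factors. All rounds together take $O(n)$ time. When $m'=1$, we cut at the breakpoints of the remaining function and finish by Step 1. \hfill$\square$

\begin{theorem}\label{thm:linf}
(IFKP) under the $l_\infty$-norm can be solved in $O(n)$ time.
\end{theorem}
\noindent\textbf{Proof.}
If one of (A), (B), (C) fails at $\bar K$, there is no feasible modification. Otherwise we compute, for each condition, the least integer $K\ge0$ at which it holds. By Proposition \ref{prop:test}, the largest of the three is the optimal value, and it yields an optimal modification in $O(n)$ time. All sums below run over $i\in I^1$.

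Condition (A) reads $\sum\min\{K,\bar\mu_i\}\ge\sum c_i-b$, so Proposition \ref{prop:search} applies. For $s\ge0$ the function $s\,p_i^+(K)-c_i^-(K)$ is a minimum of four monotone forms. Condition (B) says that the corresponding indicators sum to at least $|I^1|$, so Proposition \ref{prop:search} applies again.

For (C), observe that $g_i(K)$ is the value at $s=\sigma(K)$ of the term
\[
\min\{c_i+K,\ c_i+\bar\lambda_i,\ s(p_i+K),\ s(p_i+\bar u_i)\}.
\]
Let $\Gamma(K)=\sum g_i(K)$. Use Proposition \ref{prop:search} to find the least integers $K_0,K_1\in[0,\bar K]$ with $\Gamma(K_0)\ge b$ and $\Gamma(K_1)\ge b+n$, and take $K_1=\bar K$ if the second does not exist. Then (C) fails below $K_0$ and holds at $K_1$. If it holds at $K_0$, we are done. Otherwise $K_0<K_1$, and we are also done if it fails at $K_1-1$.

In the remaining case, list all pairs $(i,y)$ with $y\in\mathbb Z$ and $\lfloor g_i(K_0)\rfloor<y\le\lfloor g_i(K_1-1)\rfloor$. Their number is at most $\Gamma(K_1-1)-\Gamma(K_0)+n<2n$. For $K\le K_1-1$, condition (C) holds iff at least $b-\sum\lfloor g_i(K_0)\rfloor$ of the listed pairs satisfy $g_i(K)-y\ge0$; for $K\le K_0$ both statements are false. The number of such pairs is a sum of fewer than $2n$ indicator terms, so one more application of Proposition \ref{prop:search} completes the computation. \hfill$\square$

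\section{Conclusions}

For every fixed positive integer $q$, the inverse fractional knapsack problem under the $l_q$-norm is weakly $NP$-hard and has an FPTAS. The hardness needs neither weights, nor bounds, nor simultaneous changes of profits and costs. Under the $l_\infty$-norm the problem takes linear time, like the fractional knapsack problem itself.

We have not tried to optimize the factor $\varepsilon^{-3}$ or the logarithmic factors in Theorem \ref{thm:fptas}, and the best dependence on $\varepsilon$ remains open. It would also be interesting to know whether Theorem \ref{thm:linf} extends to the weighted $l_\infty$-norm.

\end{document}
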